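# How Many Functions per Search Space Identify a Prior over Stationary Kernels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training for Bayesian optimization (BO) can learn a prior over Gaussian process (GP) kernels from many search spaces, each contributing several functions that share a kernel. The MPHD method of Fan, Han and Wang has a consistency guarantee for parametric priors on Matérn length-scales, as the number of functions per search space tends to infinity. We ask how small this number can be for an arbitrary prior over stationary kernels. We assume zero mean and a signal variance with an exponential moment, and we do not limit the number of search spaces or evaluations.

Consider $p$ integer-valued dimensions with $n_1,\dots,n_p$ levels, together with any number of continuous dimensions, and put $\rho=\prod_h(2-1/n_h)$. The least number of functions that identifies every prior lies between $\rho/2$ and $\lceil2\rho\rceil$. It is exactly $2^{p-1}$ if $p\ge1$ and there are enough levels, and it is one if $p=0$. Thus one function suffices on a continuous cube, while arbitrarily fine grids in that cube need exponentially many. With at most $\rho/50$ functions, unlimited training data leave a constant Wasserstein error in the worst case. The lower bounds require kernels that are not axis-aligned.

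## 1 Introduction

BO chooses where to evaluate an expensive function by consulting a probabilistic model, usually a GP. Early in a run, the prior largely determines these choices. Pre-training replaces a hand-chosen prior with one estimated from earlier tasks (Wang et al., 2024).

Fan et al. (2024) extended pre-training to tasks with different search spaces. In their method, MPHD, each training domain has its own GP and supplies $M$ functions drawn from it. The GP parameters are fitted domain by domain, and a prior is then fitted to the estimates. This prior may depend on a context that records the numbers of discrete and continuous dimensions. Their model allows a general stationary kernel. Their consistency theorem covers normal or Gamma priors on Matérn length-scales, and it lets both $M$ and the number of domains grow.

One would like to enlarge the kernel family, as they propose, while keeping $M$ small, since a tuning service may see many search spaces only a few times each. In this paper, we determine how far these two improvements can be combined. The answer depends on the discrete dimensions and their levels. Our upper and lower bounds do not depend on the number of continuous dimensions.

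We make three **contributions**, all for zero-mean GPs and unrestricted priors whose signal variance has an exponential moment. (1) We find the number of functions per domain needed for identification, exactly on fine grids and within a factor of four on all grids. (2) We show that continuous dimensions leave these bounds unchanged, provided the number of evaluations per function is not capped. In particular, every such mixture of stationary Gaussian fields is identified by the law of one realization on a cube. (3) We show that far enough below the threshold the ambiguity is large. It then causes a worst-case excess log loss, on a larger search space, proportional to the number of kernel parameters.

**Related work.** Finite Gaussian mixtures are identifiable from one observation per group (Yakowitz & Spragins, 1968). Vandermeulen & Scott (2019) found the group size needed for general mixtures with $m$ components, namely $2m-1$, and Wei & Nguyen (2022) developed rates for finite mixtures. These results do not cover priors with infinitely many components. Nguyen & Nguyen (2026) study infinite location-scale Gaussian mixtures. We know of no earlier group-size threshold for priors over stationary kernels.

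Our proofs draw on two other lines of work. First, a moment-determinate law is determined by its projections along a set of directions unless a homogeneous polynomial vanishes on that set (Cuesta-Albertos et al., 2007; see also Lin & Pinkus, 1993). Second, a general complex form of even degree in $n+1$ variables is a sum of $2^n$ squares, and this is sharp in high degree (Fröberg et al., 2012). Our count $2^{p-1}$ is a trigonometric relative of that theorem. These finite-dimensional results do not address continuous dimensions, the factor-four bound, or the size of the ambiguity. For the last, we use polynomials on a ball in the manner of Logan & Shepp (1975) and Maiorov (1999).

## 2 Pre-training with arbitrary stationary kernels

### 2.1 Problem formulation

A *search space* with $p$ discrete and $q$ continuous dimensions is
$$\mathcal X=G\times[0,1]^q,\qquad G=\prod_{h=1}^p\{0,\dots,n_h-1\},\qquad n_h\ge2 .$$
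If $p=0$, then $G$ is a single point. The elements of $\mathcal X-\mathcal X$ are called *lags*. We write
$$\rho=\frac{|G-G|}{|G|}=\prod_{h=1}^p\Big(2-\frac1{n_h}\Big),\qquad H=\frac{|G-G|+1}{2}.$$
Thus $(3/2)^p\le\rho\le2^p$, and $H$ is the dimension of the space of even functions on $G-G$.

A *stationary kernel* is a continuous even function $k$ on $\mathcal X-\mathcal X$ such that every matrix $[k(x-x')]$ with points in $\mathcal X$ is positive semidefinite. A *prior* $\pi$ is a distribution over these kernels with $\mathbb E\,e^{ck(0)}<\infty$ for some $c>0$. This allows a Gamma prior on the signal variance.

Each training domain is a copy of $\mathcal X$. It draws $k\sim\pi$ and then draws $f_1,\dots,f_M$ independently from $\mathcal{GP}(0,k)$. Let $P_\pi^M$ be the joint law of these functions, meaning their finite-dimensional distributions. We say that $M$ functions *identify the prior* if $P^M_\pi=P^M_{\pi'}$ implies $\pi=\pi'$. Let $M^*(\mathcal X)$ be the least such $M$.

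If two priors have the same $P^M$, no number of training domains can separate them. This remains true with adaptive evaluations, with added noise, and with heterogeneous domains obtained by restricting the functions to slices or sub-boxes of $\mathcal X$.

**Example of the obstruction.** On the $2\times2$ grid, a stationary kernel has five parameters, one for each of the lags $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$. A linear combination of the values of one function has four coefficients. Its variance can therefore probe only a four-parameter family of directions in kernel space. Any individual kernel is determined by its GP, but a distribution over kernels is not determined by the mixture.

### 2.2 Our method

We write a finitely supported function $w$ on $\mathbb Z^p\times\mathbb R^q$ as $\sum_xw(x)z^x$, so that multiplication is convolution. Put $\tilde w(x)=w(-x)$ and $\langle k,\mu\rangle=\sum_\tau k(\tau)\mu(\tau)$, extending $k$ by zero in this pairing. For $w=(w_1,\dots,w_M)$ supported in $\mathcal X$, define
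$$Y_w=\sum_{j=1}^M\sum_xw_j(x)f_j(x),\qquad S(w)=\sum_{j=1}^Mw_j\tilde w_j .$$
Given $k$, the variable $Y_w$ is centered Gaussian with variance $\langle k,S(w)\rangle$. Hence
$$\mathbb E[e^{iY_w}\mid k]=e^{-\langle k,S(w)\rangle/2},\qquad \mathbb E[Y_w^{2r}\mid k]=(2r-1)!!\,\langle k,S(w)\rangle^r .\tag{1}$$

For the lower bounds, we construct priors that agree along every direction $S(w)$. For the upper bounds, we express each product of kernel values as a linear combination of powers $\langle k,S(w)\rangle^r$.

## 3 Theoretical analyses

**Background.** Fix an ellipsoid $B$ of stationary kernels on $G$ with nonempty interior in the space of even functions. We regard its elements as kernels on $\mathcal X$ that ignore the continuous coordinates. Choose affine coordinates $\theta\in\mathbb R^H$ in which $B$ is the unit ball. Distances, including the Wasserstein distance $W_1$, refer to these coordinates.

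One example is $B=\{\kappa:\|K_\kappa-I\|_F\le1/2\}$, where $K_\kappa=[\kappa(x-x')]_{x,x'\in G}$. Its distance is twice the Frobenius distance between covariance matrices.

**Our results.** The first step shows that, for polynomial densities on $B$, a limited number of linear conditions forces the training data to have exactly the same law.

**Lemma 1.** *Let $m=M|G|$ and $r\ge0$. There is a linear map $\Lambda$, from polynomials of degree at most $r$ on $\mathbb R^H$ to a space of dimension at most $\binom{m+2r}{m}$, such that $\Lambda g=0$ implies*
$$\int_Bg(\theta)\,d\theta=0\qquad\text{and}\qquad\int_Bg(\theta)\,P^M_{\delta_\theta}\,d\theta=0 .$$

*Proof.* It suffices to consider the function values on $G$, so that $w\in\mathbb R^m$. In our coordinates, $\langle k,S(w)\rangle=c(w)+v(w)^\top\theta$, where $c$ and the entries of $v$ are quadratic forms in $w$. Define
$$(\Lambda g)(w)=\sum_{s=0}^r\int_Bg(\theta)\,\big(v(w)^\top\theta\big)^s\,d\theta .$$
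This is a polynomial of degree at most $2r$ in $m$ variables, which gives the dimension bound. Its $s$th term is homogeneous of degree $2s$. So if $\Lambda g=0$, every term vanishes, and $s=0$ gives $\int_Bg=0$.

Fix $w$ with $v(w)\ne0$, and rotate so that $v(w)$ points along the first axis. Integrate a monomial $\theta_1^{a}\theta_2^{\beta_2}\cdots\theta_H^{\beta_H}$ over the slice of $B$ on which $\theta_1=t$. The result is zero if $|\beta|=\beta_2+\dots+\beta_H$ is odd. Otherwise it is a multiple of $t^a(1-t^2)^{|\beta|/2}(1-t^2)^{(H-1)/2}$.

The marginal of $g\mathbf 1_B$ is therefore $\gamma(t)(1-t^2)^{(H-1)/2}$, where $\gamma$ is a polynomial of degree at most $r$. This marginal is orthogonal to $1,t,\dots,t^r$, and hence to $\gamma$ itself. So $\gamma=0$.

It follows that $\int_Bg(\theta)e^{-v(w)^\top\theta/2}\,d\theta=0$. This also holds when $v(w)=0$. By (1), the signed mixture has zero Fourier transform. □

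Lemma 1 turns non-identifiability into a comparison between the $H$ kernel parameters and the $M|G|$ observed values.

**Theorem 2 (Indistinguishable priors).** *For every ellipsoid $B$ as above, the following hold.*

*(a) If $M\le\rho/2$, there are two priors on $B$ that are concentrated on disjoint open sets and have the same $P^M$.*

*(b) If $M\le\rho/50$, there are $T\ge e^{H/10}$ priors $\pi_1,\dots,\pi_T$ on $B$ with the same $P^M$. There are sets $U_1,\dots,U_T$, at mutual distance at least $1/3$, with $\pi_l(U_l)\ge7/8$. Any two of the priors are at $W_1$ distance at least $1/4$. Each has density at most $e^{7H}$ relative to the uniform distribution on $B$.*

In case (b), the triangle inequality shows that every estimator has worst-case expected $W_1$ error at least $1/8$, however many domains it sees. A point mass at the center of $B$ has error at most $1$ without using any data.

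**Theorem 3 (Recovery of moments).** *Let $M\ge\min\{\lceil2^{p-1}\rceil,\lceil2\rho\rceil\}$, and let $\tau_1,\dots,\tau_r\in(G-G)\times(-1,1)^q$. There is a polynomial in finitely many values of $f_1,\dots,f_M$ whose expectation given $k$ is $k(\tau_1)\cdots k(\tau_r)$, for every stationary kernel $k$. Consequently, $M$ functions identify the prior.*

Theorems 2 and 3 are proved in §B and §C. Together they give our main result.

**Theorem 4 (Number of functions per domain).** *For every $p$ and $q$,*
$$\frac\rho2<M^*(\mathcal X)\le\min\big\{\lceil2^{p-1}\rceil,\ \lceil2\rho\rceil\big\}.$$
*In particular, $M^*([0,1]^q)=1$. If $p\ge1$ and $\sum_h1/n_h\le2^{2-p}$, then $M^*(\mathcal X)=2^{p-1}$.*

*Proof.* Theorems 2(a) and 3 give the two bounds. Under the last hypothesis,
$$\frac\rho2=2^{p-1}\prod_h\Big(1-\frac1{2n_h}\Big)\ge2^{p-1}-2^{p-2}\sum_h\frac1{n_h}\ge2^{p-1}-1 .\qquad\square$$

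For example, six discrete dimensions with at least 96 levels each need exactly 32 functions per domain. Six continuous dimensions need one.

**Remark.**

*(1) The obstruction occurs arbitrarily close to any stationary kernel $k_0$, including a Matérn kernel.* Replace each $\kappa\in B$ by $k_0+\epsilon\kappa$. This rescales each function and adds an independent draw from $\mathcal{GP}(0,k_0)$, which preserves equality of the training laws.

*(2) The obstruction requires kernels that are not axis-aligned.* If the kernels are invariant under changing the sign of any one discrete coordinate of the lag, then one function suffices (§C.4). The anisotropic Matérn family of MPHD has this symmetry, so Theorem 2 does not contradict the analysis of Fan et al. (2024).

*(3) The continuous case is compatible with the bound for fine grids.* When the lags in Theorem 3 lie on a sufficiently fine grid in the cube, its proof uses only points of that grid. Any fixed moment at interior lags is thus eventually identified by one function. The ambiguity moves to higher moments or toward the extreme lags as the grid is refined.

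## 4 Consequences for pre-training and transfer

At the threshold, the prior can be learned with $M$ fixed and with finitely many noisy evaluations in each domain. Suppose that each of $N$ domains independently draws a number $L$ from a fixed distribution with unbounded support. It then evaluates its $M$ functions at $L$ independent uniform points of $\mathcal X$, with Gaussian noise of known variance.

**Corollary 5.** *Let $M\ge M^*(\mathcal X)$, and let $\mathcal K$ be a known set of stationary kernels that is compact in the uniform norm. There is an estimator $\hat\pi_N$ that converges weakly to $\pi$ almost surely as $N\to\infty$, for every prior $\pi$ on $\mathcal K$.*

*Proof.* The map from $\pi$ to the law of one domain's data is weakly continuous. It is also injective. Indeed, the characteristic function of the observations is continuous in the design points, so it is determined at every design whose size has positive probability. Dividing out the noise gives (1) averaged over $\pi$, for every $w$, and hence gives $P^M_\pi$.

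The set of priors on $\mathcal K$ is compact, so the inverse map is continuous. The empirical law of the $N$ domains converges weakly almost surely. Choose $\hat\pi_N$ from a countable dense set of priors so that it minimizes, up to $1/N$, a distance from the empirical law that metrizes weak convergence. □

Below the threshold, the ambiguity affects predictions on a new search space. This happens even for kernels that are entirely determined by their values on the training space.

Take $q=0$ and $p\ge2$. Choose $B$ inside $\{\kappa:\sum_\tau|\kappa(\tau)-\mathbf 1_{\tau=0}|\le1/2\}$, and extend each kernel by zero to $\mathbb Z^p$. By diagonal dominance, all the resulting covariance matrices have eigenvalues in $[1/2,3/2]$.

The test space $G_R$ is the grid with $n_1$ replaced by $(2n_1-1)R$. Let $Q_\pi$ be the law of one function on $G_R$. A learner trains on domains $G$ and outputs a law $\hat Q$. Its excess log loss, relative to a learner that knows the prior, is $\mathrm{KL}(Q_\pi\|\hat Q)$.

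**Corollary 6.** *In this setting, the following hold. Parts (a) and (b) allow any number of training domains.*

*(a) If $M\le\rho/2$, every learner has worst-case expected total variation error at least $1/2-o(1)$ as $R\to\infty$.*

*(b) If $M\le\rho/50$ and $R$ is large enough, every learner has expected excess log loss at least $H/20$ for one of the priors in Theorem 2(b). The uniform prior on $B$, with no training, has excess log loss at most $7H$ for all of them.*

*(c) If $M\ge M^*(G)$, then for each fixed $R$ and each prior on $B$, the excess log loss of $Q_{\hat\pi_N}$ tends to zero almost surely.*

*Proof.* We use the pseudo sub-dataset construction of Fan et al. (2024, Lemma 1) in reverse. The translates of $G$ by multiples of $2n_1-1$ in the first coordinate give $R$ blocks of $G_R$. Given the kernel, the function is independent and identically distributed across these blocks. Their sample covariance yields an estimator $\hat\theta_R$ that converges to $\theta$ in probability.

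(a) The two priors in Theorem 2(a) are concentrated on disjoint open sets. Thus $\hat\theta_R$ separates their test laws, whose total variation distance tends to one. The learner's output has the same distribution under both priors, so the triangle inequality gives the claim.

(b) The events $E_l=\{\operatorname{dist}(\hat\theta_R,U_l)<1/6\}$ are disjoint, and $Q_{\pi_l}(E_l)\ge3/4$ for large $R$. The distribution of $\hat Q$ does not depend on $l$, so $\mathbb E\,\hat Q(E_l)\le1/T$ for some $l$. Data processing gives
$$\mathrm{KL}(Q_{\pi_l}\|\hat Q)\ge\tfrac34\log\big(1/\hat Q(E_l)\big)-\log2 .$$
By Jensen's inequality, the expectation is at least $3H/40-\log2$. This exceeds $H/20$ because $H\ge25M|G|\ge100$. The upper bound follows from the density bound in Theorem 2(b).

(c) By Corollary 5, the densities of $Q_{\hat\pi_N}$ converge pointwise. The eigenvalue bounds show that all their logarithms are bounded in absolute value by $C(1+\|y\|^2)$. Dominated convergence finishes the proof. □

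## 5 Discussions and conclusions

For unrestricted priors over zero-mean stationary GPs, the requirement that $M$ tend to infinity can be replaced by a finite threshold. Each discrete dimension multiplies our bounds on that threshold by a factor between about $3/2$ and $2$, while continuous dimensions leave them unchanged. Below the threshold, collecting more domains cannot replace collecting more functions in each.

### Limitations and future work

The upper bounds give identification and consistency, without rates. The polynomials in Theorem 3 may have very large variance, and Corollary 5 does not provide an efficient algorithm. On coarse grids, the threshold remains undetermined within a factor of four.

The discrete dimensions here have equally spaced levels. The lower bounds use priors with dependent kernel parameters, whereas MPHD assumes independent ones. Finally, Corollary 6 concerns prediction, and we do not prove a lower bound on BO regret.

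## A Table of notations

| Notation | Description |
|---|---|
| $\mathcal X=G\times[0,1]^q$ | search space |
| $\rho$, $H$ | $\lvert G-G\rvert/\lvert G\rvert$, and the number of kernel parameters on $G$ |
| $M$, $M^*(\mathcal X)$ | functions per domain, and the least number that identifies the prior |
| $P^M_\pi$ | joint law of the functions in one domain |
| $S(w)$ | $\sum_jw_j\tilde w_j$ |
| $K_\kappa$ | the matrix $[\kappa(x-x')]_{x,x'\in G}$ |

## B Proof of Theorem 2

Put $m=M|G|$.

**Part (a).** We have $m\le|G-G|/2<H$. The space of polynomials of degree at most $r$ on $\mathbb R^H$ has dimension of order $r^H$, while $\binom{m+2r}m$ has order $r^m$. For large $r$, some nonzero $g$ therefore satisfies $\Lambda g=0$.

By Lemma 1, the positive and negative parts of $g$ have the same integral over $B$. After normalization, they define two priors with the same $P^M$. These are concentrated on $\{g>0\}$ and $\{g<0\}$.

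**Part (b).** Now $m\le H/25$, and in particular $H\ge25$. Choose a maximal set $\theta_1,\dots,\theta_J\in B$ with mutual distances at least $1/2$. The balls of radius $1/2$ around these points cover $B$, so $J\ge2^H$. Define probability densities on $B$ by
$$\varphi_i(\theta)=Z_i^{-1}\big(1-\|\theta-\theta_i\|^2/4\big)^{5000H}.$$

The set $\theta_i+(B-\theta_i)/48$ lies in $B$ and within distance $1/24$ of $\theta_i$. Hence
$$Z_i\ge48^{-H}(1-1/2304)^{5000H}\operatorname{vol}(B)\ge e^{-7H}\operatorname{vol}(B).$$
This gives the density bound for each $\varphi_i$. It also shows that the mass of $\varphi_i$ at distance more than $1/12$ from $\theta_i$ is at most
$$48^H\Big(\frac{1-1/576}{1-1/2304}\Big)^{5000H}\le\big(48\,e^{-5000/768}\big)^H<\frac18 .$$

Apply Lemma 1 with $r=10000H$. The vectors $\Lambda\varphi_i$ lie in a space of dimension
$$d\le\binom{m+20000H}{m}\le\Big(e\Big(1+\frac{20000H}{m}\Big)\Big)^m\le(500001\,e)^{H/25}\le e^{0.565H}.$$
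The third inequality holds because the preceding expression increases with $m$.

Tverberg's theorem (1966) states that any $(T-1)(d+1)+1$ points of $\mathbb R^d$ can be partitioned into $T$ parts whose convex hulls share a point. We may take
$$T=\Big\lceil\frac J{d+1}\Big\rceil\ge\tfrac12e^{0.128H}\ge e^{H/10}.$$
We obtain convex combinations $\pi_1,\dots,\pi_T$ of disjoint sets of the $\varphi_i$, all with the same image under $\Lambda$. By Lemma 1, they have the same $P^M$.

Let $U_l$ be the union of the closed balls of radius $1/12$ around the centers in part $l$. These sets are at mutual distance at least $1/3$, and $\pi_l(U_l)\ge7/8$. The 1-Lipschitz function $\min\{1/3,\operatorname{dist}(\cdot,U_l)\}$ has mean at most $1/24$ under $\pi_l$. It has mean at least $7/24$ under each of the other priors. So the $W_1$ distances are at least $1/4$. □

## C Proof of Theorem 3

We first treat the discrete lags, then add short continuous lags, and finally reduce long continuous lags to short ones.

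### C.1 Discrete lags

Call functions $b_1,\dots,b_M$ on $G$ a *spanning family* if every function on $G-G$ can be written as $\sum_j(u_j\tilde b_j+\tilde v_jb_j)$ with $u_j,v_j$ supported in $G$. A spanning family remains one when further functions are added.

**Lemma 7.** *There are spanning families of sizes $\lceil2^{p-1}\rceil$ and $\lceil2\rho\rceil$.*

*Proof.* For $p=0$, take $b_1=1$. For $p\ge1$, take the monomials $z^c$, where $c$ ranges over the $2^{p-1}$ corners of $G$ with $c_1=0$. Given a lag $\tau$ with $\tau_1\ge0$, put $c_h=0$ if $\tau_h\ge0$ and $c_h=n_h-1$ otherwise. Then $c+\tau\in G$ and $z^\tau=z^{c+\tau}z^{-c}$. Reflection gives the remaining lags.

For the second size, let $M\ge2\rho$. For any function $\kappa$ on $G-G$, not necessarily even, we have $\langle\kappa,u\tilde v\rangle=u^\top K_\kappa v$. By duality, it suffices to find $b_1,\dots,b_M$ such that no nonzero $\kappa$ satisfies $K_\kappa b_j=0$ for all $j$.

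We use standard facts about semialgebraic sets (Bochnak et al., 1998). Such a set is a finite union of smooth manifolds. Projection does not increase its dimension. Its dimension is at most that of a projection plus the largest dimension of a fiber.

Let $Z_s=\{\kappa:\operatorname{rank}K_\kappa=s\}$. We claim that
$$\dim Z_s\le2\rho s.\tag{2}$$
Let $\dot\kappa$ be tangent at $\kappa$ to a smooth piece of $Z_s$. Since the rank is constant along this piece, $u^\top K_{\dot\kappa}v=0$ for all $u\in\ker K_\kappa^\top$ and $v\in\ker K_\kappa$. So $\dot\kappa$ annihilates all the products $u\tilde v$.

Order $\mathbb Z^p$ lexicographically. Let $A$ be the set of largest support points of nonzero elements of $\ker K_\kappa^\top$. Let $A'$ be the set of smallest support points of nonzero elements of $\ker K_\kappa$. Gaussian elimination gives $|A|=|A'|=|G|-s$. Every element of $A-A'$ is the largest support point of some product $u\tilde v$. These products therefore span a space of dimension at least $|A-A'|$, and the tangent space has dimension at most $|G-G|-|A-A'|$.

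To bound this number, recall Bayes's observation that a binomial variable with a uniform success probability is uniformly distributed. Independently for each $h$, draw $\omega_h$ uniformly from $[0,1]$. Given $\omega_h$, draw $\xi_h,\xi_h'$ independently from $\mathrm{Bin}(n_h-1,\omega_h)$. Put $x_h=\xi_h$ and $x'_h=n_h-1-\xi'_h$.

Then $x$ and $x'$ are each uniform on $G$. Their difference is uniform on $G-G$, because $\xi_h+\xi'_h$ is conditionally $\mathrm{Bin}(2n_h-2,\omega_h)$. Thus
$$1-\frac{|A-A'|}{|G-G|}\le\Pr(x\notin A)+\Pr(x'\notin A')=\frac{2s}{|G|},$$
which proves (2).

For $s\ge1$, consider the tuples $(\kappa,b_1,\dots,b_M)$ with $\kappa\in Z_s$, $\|\kappa\|=1$ and $K_\kappa b_j=0$ for all $j$. Since $Z_s$ is a cone, this set has dimension at most
$$2\rho s-1+M(|G|-s)<M|G| .$$
The projections of these finitely many sets cannot cover the space of all $(b_1,\dots,b_M)$. □

### C.2 Short continuous lags

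Fix $r$ and a spanning family of size $M$. We work with finitely supported functions on $(\mathbb Z^p\times\mathbb R^q)^r$ under convolution, so that $(uv)^{\otimes r}=u^{\otimes r}v^{\otimes r}$. Define
$$\mathcal S(a)=\operatorname{span}\{S(w)^{\otimes r}:\ \text{each }w_j\text{ is supported in }G\times[0,a]^q\},$$
$$\mathcal C(a)=\operatorname{span}\{(v\tilde v)^{\otimes r}:\ v\text{ is supported in }\{0\}\times[0,a]^q\}.$$
Translating $w_j$ does not change $w_j\tilde w_j$, so any cube of side $a$ may replace $[0,a]^q$. Also $v\tilde v\,S(w)=S(vw_1,\dots,vw_M)$, which gives
$$\mathcal C(a)\,\mathcal S(a')\subseteq\mathcal S(a+a').\tag{3}$$

Let $\Gamma$ be the group of order $2^rr!$ that permutes and negates the entries of $\boldsymbol\tau=(\tau_1,\dots,\tau_r)$. Let $\operatorname{Av}$ denote averaging over $\Gamma$. The elements of $\mathcal C(a)$ are $\Gamma$-invariant. Since $k$ is even,
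$$\langle k^{\otimes r},\operatorname{Av}z^{\boldsymbol\tau}\rangle=k(\tau_1)\cdots k(\tau_r).$$
By (1), the first assertion of Theorem 3 follows once we show that $\operatorname{Av}z^{\boldsymbol\tau}\in\mathcal S(1)$.

**Lemma 8.** *If every $\tau_i$ lies in $(G-G)\times[-\delta,\delta]^q$, then $\operatorname{Av}z^{\boldsymbol\tau}\in\mathcal S(2r\delta)$.*

*Proof.* Let $\mathcal E_i$ be the space of even functions with finite support in $(G-G)\times[-i\delta,i\delta]^q$. By polarization, it suffices to show that $\mu^{\otimes r}\in\mathcal S(2r\delta)$ for each $\mu\in\mathcal E_1$.

Take $\nu\in\mathcal E_i$. Applying the spanning property at each fixed continuous lag gives $\nu=\sum_j(u_j\tilde b_j+\tilde v_jb_j)$, with $u_j,v_j$ supported in $G\times[-i\delta,i\delta]^q$. Averaging this identity with its reflection gives
$$\nu=\sum_j(c_j\tilde b_j+\tilde c_jb_j),\qquad c_j=(u_j+v_j)/2.\tag{4}$$

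For $i=1,\dots,r$ in turn, use (4) to choose $c_{j,i}$, supported in $G\times[-i\delta,i\delta]^q$, such that
$$\sum_j(c_{j,i}\tilde b_j+\tilde c_{j,i}b_j)=\mathbf 1_{i=1}\,\mu-\sum_j\sum_{l=1}^{i-1}c_{j,l}\tilde c_{j,i-l}.$$
This is possible because the right side belongs to $\mathcal E_i$. Put $w_j(\epsilon)=b_j+\sum_{i=1}^r\epsilon^ic_{j,i}$. Then
$$S(w(\epsilon))=S(b)+\epsilon\mu+O(\epsilon^{r+1}).$$
The polynomial $\epsilon\mapsto S(w(\epsilon))^{\otimes r}$ takes its values in the linear space $\mathcal S(2r\delta)$, so its coefficients lie there too. Its coefficient of $\epsilon^r$ is $\mu^{\otimes r}$. □

If $q=0$, Lemma 8 already gives $\operatorname{Av}z^{\boldsymbol\tau}\in\mathcal S(1)$. If $q\ge1$, it reaches only lags of length $1/(2r)$.

### C.3 Long continuous lags

Let $\zeta_1,\dots,\zeta_r$ be variables and put $t_i=\zeta_i+\zeta_i^{-1}$. Let $e_0,\dots,e_r$ be the elementary symmetric polynomials in $t_1,\dots,t_r$. The next lemma is a signed version of Artin's basis over the symmetric polynomials (Artin, 1944), with a degree bound. Its use below resembles the stabilization of the Foulkes–Howe map (Brion, 1993).

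**Lemma 9.** *There is a constant $C_r$ with the following property. For every $n\ge0$, each Laurent polynomial $F$ with all exponents in $[-n,n]$ can be written as*
$$F=\sum_\alpha\zeta^\alpha s_\alpha,\qquad0\le\alpha_i<2(r-i+1),$$
*where each $s_\alpha$ is a polynomial of total degree at most $n+C_r$ in $e_1,\dots,e_r$.*

*Proof.* Let $\mathcal O_i=\mathbb R[e_1,\dots,e_r,\zeta_1^{\pm1},\dots,\zeta_i^{\pm1}]$. The polynomial $\prod_{j=1}^r(\lambda^2-t_j\lambda+1)$ has coefficients in $\mathcal O_0$. Dividing by its first $i-1$ monic factors shows that $\prod_{j\ge i}(\lambda^2-t_j\lambda+1)$ has coefficients in $\mathcal O_{i-1}$.

This last polynomial is monic of degree $2(r-i+1)$, has constant term one, and vanishes at $\zeta_i$. So $\mathcal O_i$ is spanned over $\mathcal O_{i-1}$ by the powers $\zeta_i^{\alpha_i}$ in the stated range. Induction gives the representation with $s_\alpha\in\mathcal O_0$.

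It remains to bound the degrees. The group $\Gamma$ acts by permuting and inverting the variables, and it fixes $\mathcal O_0$. Thus
$$\sigma F=\sum_\alpha\sigma(\zeta^\alpha)\,s_\alpha\qquad(\sigma\in\Gamma).$$
There are $2^rr!$ indices $\alpha$, so the matrix $[\sigma(\zeta^\alpha)]$ is square. It is invertible over the field of rational functions. Otherwise a relation among its rows would give a nontrivial identity $\sum_\sigma c_\sigma\,\sigma F=0$ for every Laurent polynomial $F$. This would contradict Dedekind's lemma that distinct characters are linearly independent, applied to the group of monomials.

Hence $s_\alpha=\sum_\sigma c_{\alpha\sigma}\,\sigma F$, with rational functions $c_{\alpha\sigma}$ that depend only on $r$. The degree of $s_\alpha$ in $\zeta_1$ is therefore at most $n+C_r$, for a suitable integer $C_r\ge0$.

Finally, the total degree of a polynomial in $e_1,\dots,e_r$ equals its degree in $t_1$, and hence in $\zeta_1$. Indeed, the products $\prod_se_s^{m_s}$ have distinct lexicographic leading monomials in the $t_i$, and in these $t_1$ has exponent $\sum_sm_s$. □

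**Proof of Theorem 3.** By Lemma 7, a spanning family of size $M$ exists. Choose $\eta>0$ so that all continuous coordinates of the $\tau_i$ have absolute value at most $1-\eta$. Fix a mesh $\gamma>0$ and put $n=\lfloor(1-\eta)/\gamma\rfloor$.

Let $\zeta_{h,i}$ be the monomial that shifts the $h$th continuous coordinate of the $i$th entry by $\gamma$. Rounding toward zero gives
$$z^{\boldsymbol\tau}=z^{\boldsymbol\tau'}\prod_{h=1}^q\prod_{i=1}^r\zeta_{h,i}^{m_{h,i}},\qquad|m_{h,i}|\le n,\qquad\tau_i'\in(G-G)\times[-\gamma,\gamma]^q .$$
Apply Lemma 9 separately for each $h$ and multiply the results. We obtain a finite sum
$$z^{\boldsymbol\tau}=\sum_\beta\Psi_\beta\,z^{\boldsymbol\tau_\beta}.\tag{5}$$
Every entry of $\boldsymbol\tau_\beta$ lies in $(G-G)\times[-2r\gamma,2r\gamma]^q$. Each $\Psi_\beta$ is a product over $h$ of polynomials of degree at most $n+C_r$ in the corresponding symmetric functions $e_1^{(h)},\dots,e_r^{(h)}$.

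We claim that $\Psi_\beta\in\mathcal C((n+C_r)\gamma)$. Let $\mathbf u_h$ be the $h$th continuous unit vector. For the binomial $v=1+c\,z^{\gamma\mathbf u_h}$,
$$(v\tilde v)^{\otimes r}=\sum_{s=0}^r(1+c^2)^{r-s}c^s\,e_s^{(h)} .$$
The coefficients are linearly independent functions of $c$, since they vanish to different orders at zero. So each $e_s^{(h)}$ is a linear combination of such tensors.

It follows that $\Psi_\beta$ is a linear combination of tensors $(v\tilde v)^{\otimes r}$, where $v$ is a product of at most $n+C_r$ binomials in each direction. Such a $v$ is supported in $\{0\}\times[0,(n+C_r)\gamma]^q$, which proves the claim.

Now average (5) over $\Gamma$. The factors $\Psi_\beta$ are invariant, so Lemma 8 and (3) give
$$\operatorname{Av}z^{\boldsymbol\tau}=\sum_\beta\Psi_\beta\operatorname{Av}z^{\boldsymbol\tau_\beta}\in\mathcal S\big(1-\eta+(C_r+4r^2)\gamma\big).$$
For small $\gamma$, this space is contained in $\mathcal S(1)$. The first assertion of the theorem follows.

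Consequently, $P^M_\pi$ determines all joint moments of the kernel values at lags in $(G-G)\times(-1,1)^q$. Since $|k(\tau)|\le k(0)$ and $k(0)$ has an exponential moment, these moments determine the joint laws. Continuity of $k$ extends the conclusion to the boundary lags. Hence $P^M_\pi$ determines $\pi$. □

### C.4 Axis-aligned kernels

We prove Remark (2). Let $\mathcal N$ be the span of the differences $z^\tau-z^{\tau'}$, where $\tau'$ is obtained from $\tau$ by negating one discrete coordinate. Take $M=1$ and $b_1=1$.

Given $\nu\in\mathcal E_i$, form $c$ from $\nu/2$ by replacing the discrete coordinates of every lag with their absolute values. Then $c$ is supported in $G\times[-i\delta,i\delta]^q$, and $c+\tilde c\equiv\nu$ modulo $\mathcal N$. This congruence replaces (4).

Lemma 8 therefore holds modulo the span of tensors with at least one factor in $\mathcal N$. That span is preserved under multiplication by $\mathcal C(a)$. It is annihilated by $k^{\otimes r}$ whenever $k$ has the stated symmetry. The rest of the proof of Theorem 3 is unchanged. □
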